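# A Short Proof of the Finite-Horizon Stochastic Bounded Real Lemma for Difference Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the finite-horizon stochastic bounded real lemma of Li, Hou, Zhang and Deng for linear difference systems with bounded coefficients in real separable Hilbert spaces. The disturbances are adapted, and the multiplicative noise has conditional mean zero and conditional variance one. The original proof uses these conventions implicitly, and we show that the statement fails without them. Our argument repeats one reversible step: deleting the last disturbance shortens the horizon and replaces the terminal weight by its Riccati update. Necessity and sufficiency follow together, without linear quadratic optimal control theory. The Riccati criterion for state feedback $H_\infty$ control, under the usual normalization of the output, is recovered as an application.

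**Key words:** Stochastic bounded real lemma; Riccati operator equation; Coercivity; Schur complement; $H_\infty$ control.

## 1 Introduction

A basic question in robust control is whether the energy gain from the disturbance to the output lies below a given level. A bounded real lemma answers it by means of a Riccati equation. For finite-dimensional systems with multiplicative noise such results are classical (see Hinrichsen and Pritchard (1998); El Bouhtouri, Hinrichsen and Pritchard (1999); Dragan, Morozan and Stoica (2010)). More recent versions cover Markov jumps on a Borel space (Xiao, Hou and Zhang (2024)) and continuous-time infinite-dimensional systems (Shen, Zhang, Meng and Tang (2026)). For difference systems in Hilbert spaces, the finite-horizon lemma is Theorem 3 of Li, Hou, Zhang and Deng (2026), the main result of that paper.

The purpose of this paper is to simplify its proof. Li et al. (2026) derive sufficiency from a theory of indefinite linear quadratic (LQ) control. For necessity, they attach a linear operator equation to an arbitrary feedback, test it with a specially built disturbance, compare its solutions at two attenuation levels, and then choose the gains recursively.

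A second route is the finite-dimensional equivalence between uniform convexity of an LQ cost and solvability of a Riccati equation, which follows the continuous-time work of Sun, Li and Yong (2016). It also treats the two implications separately. One implication uses a sequence of Lyapunov equations (Song and Liu (2023), Theorem 4.5) or test inputs sent through a closed-loop system (Sun, Wu and Li (2025), Theorem 2). The other completes squares over the whole horizon and needs a lower bound obtained from an inverse system (Song and Liu (2023), Lemma 2.3).

We work instead with the cost accumulated *before* time $n$, with a free terminal weight, and eliminate only the last disturbance. No later input has to be chosen, so no closed-loop trajectory is needed, and the change of variable is inverted by changing one sign.

The algebra is the familiar Schur complement. The interpretation of Riccati recursions as block elimination is well known for deterministic matrix problems (see Hassibi, Sayed and Kailath (1999); Sousa-Pinto and Orban (2025)). The closest argument known to us is in the appendix of Vanroye, De Schutter and Decré (2023), where definiteness of a reduced Hessian is followed through successive eliminations using matrix inertia. Our contribution is to perform the elimination directly on adapted random sequences, where it preserves the uniform positivity required in infinite dimensions.

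The paper contains the following results.

- For adapted disturbances and noise of conditional mean zero and conditional variance one, both directions of the bounded real lemma follow from one elementary lemma. The orthogonality condition on the output operators in Li et al. (2026) is not required.
- Adaptedness cannot be dropped, and the two conditional moment conditions are necessary, at every time that can affect the output, for the lemma to hold for all systems.
- Under the same assumptions and the usual output normalization, the state feedback $H_\infty$ theorem of Li et al. (2026) is obtained without their Nash equilibrium theorem.

Section 2 describes the model. Section 3 proves the bounded real lemma and then examines its hypotheses. Section 4 gives the application to control, and Section 5 concludes.

## 2 Notations and the Model Formulation

Throughout, $H,U,V,Z$ are real separable Hilbert spaces. We write $L(H,V)$ for the bounded linear operators from $H$ to $V$, and $\varepsilon(H)$ for the bounded self-adjoint operators on $H$. For a self-adjoint $R$, the notation $R>0$ means that $R\ge\delta I$ for some $\delta>0$. Such an operator has a bounded inverse. Likewise, a quadratic form $J$ is *coercive* if there is $\delta>0$ such that $J(v)\ge\delta\|v\|^2$ for all $v$.

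Put $\mathcal Q=\{0,\dots,N\}$. Let $\omega(k)$, $k\in\mathcal Q$, be square-integrable real random variables on $(\Omega,\mathcal F,\mathbb P)$. Let $\mathcal F_k=\sigma(\omega(0),\dots,\omega(k-1))$, with $\mathcal F_0$ trivial. The system is

$$
\begin{cases}
x(k+1)=A(k)x(k)+B_1(k)v(k)+\big(C(k)x(k)+D_1(k)v(k)\big)\omega(k),\\
z(k)=\overline C(k)x(k)+\overline D(k)v(k),\qquad k\in\mathcal Q,\\
x(0)=0.
\end{cases}\tag{1}
$$

The state $x(k)$, disturbance $v(k)$ and output $z(k)$ take values in $H$, $V$ and $Z$. All coefficients are deterministic bounded linear operators.

**Assumption 1.** For each $k\in\mathcal Q$, $E[\omega(k)\mid\mathcal F_k]=0$ and $E[\omega(k)^2\mid\mathcal F_k]=1$.

For $0\le n\le N+1$, the adapted disturbances acting before time $n$ form the Hilbert space

$$
\mathcal V_n=\bigoplus_{k=0}^{n-1}L^2(\Omega,\mathcal F_k;V),\qquad \|v\|^2=\sum_{k=0}^{n-1}E\|v(k)\|^2 .
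$$

In particular, $\mathcal V_0=\{0\}$.

**Remark 1.** Li et al. (2026) state only that the noise variables are centered, uncorrelated and of unit variance, and they impose adaptedness explicitly only on controls. Their Lemma 1, which they apply to disturbances through their Theorem 1, uses both adaptedness and Assumption 1. Proposition 1 below shows that their theorem must be read in this way.

Let $a,c\in L^2(\Omega,\mathcal F_k;H)$. Conditioning on $\mathcal F_k$ gives first $E\|c\,\omega(k)\|^2=E\|c\|^2<\infty$, and then

$$
E\big\langle X(a+c\,\omega(k)),\,a+c\,\omega(k)\big\rangle=E\langle Xa,a\rangle+E\langle Xc,c\rangle,\qquad X\in\varepsilon(H).\tag{2}
$$

By (2) with $X=I$ and induction on $n$, the map $v\mapsto x(n)$ is bounded and linear from $\mathcal V_n$ to $L^2(\Omega,\mathcal F_n;H)$.

**Definition 1.** The *perturbation operator* of (1) is the bounded operator $\mathbb Lv=(z(0),\dots,z(N))$ on $\mathcal V_{N+1}$, where $\|\mathbb Lv\|^2=\sum_{k\in\mathcal Q}E\|z(k)\|^2$. Its operator norm $\|\mathbb L\|$ is the $H_\infty$ norm of (1).

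## 3 Stochastic Bounded Real Lemma

Fix $\gamma>0$. For $X\in\varepsilon(H)$ and $k\in\mathcal Q$, with all coefficients taken at time $k$, set

$$
\begin{aligned}
\pi_1(X,k)&=A^*XA+C^*XC-\overline C^*\overline C,\\
\pi_2(X,k)&=B_1^*XA+D_1^*XC-\overline D^*\overline C,\\
\pi_3(X,k)&=\gamma^2I-\overline D^*\overline D+B_1^*XB_1+D_1^*XD_1 .
\end{aligned}
$$

Li et al. (2026) assume $\overline D^*\overline C=0$, and in that case these are their operators $\pi_1,\pi_2,\pi_3^\gamma$. Whenever $\pi_3(X,k)>0$, define the Riccati update

$$
\Pi_k(X)=\pi_1(X,k)-\pi_2(X,k)^*\,\pi_3(X,k)^{-1}\,\pi_2(X,k)\in\varepsilon(H).
$$

The cost with horizon $n$ and terminal weight $X$ is the quadratic form

$$
J_n(X;v)=\sum_{k=0}^{n-1}E\big[\gamma^2\|v(k)\|^2-\|z(k)\|^2\big]+E\langle Xx(n),x(n)\rangle,\qquad v\in\mathcal V_n .
$$

**Lemma 1.** *Under Assumption 1, let $n\in\mathcal Q$ and $X\in\varepsilon(H)$. Then $J_{n+1}(X;\cdot)$ is coercive if and only if $\pi_3(X,n)>0$ and $J_n(\Pi_n(X);\cdot)$ is coercive.*

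**Proof.** Write $\pi_i=\pi_i(X,n)$. Split an element of $\mathcal V_{n+1}$ as $(v,w)$, where $v\in\mathcal V_n$ and $w$ is the disturbance at time $n$. The state $x=x(n)$ depends on $v$ alone. By (1) and (2),

$$
J_{n+1}(X;v,w)=J_n(\pi_1;v)+E\big[2\langle\pi_2x,w\rangle+\langle\pi_3w,w\rangle\big].\tag{3}
$$

For $v=0$ and deterministic $w\in V$, the right side is $\langle\pi_3w,w\rangle$. Hence coercivity of $J_{n+1}(X;\cdot)$ forces $\pi_3>0$, and we may assume $\pi_3>0$ in both directions. Substituting $w-\pi_3^{-1}\pi_2x$ for $w$ in (3) gives

$$
J_{n+1}\big(X;v,\,w-\pi_3^{-1}\pi_2x\big)=J_n(\Pi_n(X);v)+E\langle\pi_3w,w\rangle .\tag{4}
$$

Since $x$ is $\mathcal F_n$-measurable and is a bounded linear function of $v$, the maps

$$
(v,w)\mapsto(v,\,w\pm\pi_3^{-1}\pi_2x)
$$

are mutually inverse bounded operators on $\mathcal V_{n+1}$. Thus $J_{n+1}(X;\cdot)$ is coercive exactly when the right side of (4) is coercive in $(v,w)$. That side is the sum of a form in $v$ and a coercive form in $w$, so it is coercive exactly when the form in $v$ is. ∎

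**Theorem 1 (Finite-horizon stochastic bounded real lemma).** *Let Assumption 1 hold and let $\gamma>0$. System (1), with adapted disturbances, satisfies $\|\mathbb L\|<\gamma$ if and only if there are $Y(0),\dots,Y(N+1)\in\varepsilon(H)$ such that*

$$
Y(N+1)=0,\qquad \pi_3(Y(k+1),k)>0,\qquad Y(k)=\Pi_k(Y(k+1)),\qquad k\in\mathcal Q.\tag{5}
$$

**Proof.** Since $J_{N+1}(0;v)=\gamma^2\|v\|^2-\|\mathbb Lv\|^2$, the inequality $\|\mathbb L\|<\gamma$ says that $J_{N+1}(0;\cdot)$ is coercive. By Lemma 1, applied for $n=N,N-1,\dots,0$, this holds if and only if (5) has a solution and $J_0(Y(0);\cdot)$ is coercive. The last condition is automatic because $\mathcal V_0=\{0\}$. ∎

This completes the proof of the main result. The rest of the section comments on the argument and its hypotheses.

**Remark 2.** Li et al. (2026, Remark 8) observe that $Y$ need not be nonnegative, which prevents them from applying the Schur complement lemma to (5). In Lemma 1, positivity concerns a form in the past and present disturbances $(v,w)$, rather than a form in the state and disturbance $(x,w)$. The sign of $X$ is therefore irrelevant.

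**Remark 3.** In infinite dimensions, knowing that $J_{N+1}(0;v)>0$ for every $v\ne0$ does not suffice. For example, take $N=0$, $V=Z=\ell^2$, $\overline C(0)=0$ and $\overline D(0)=\gamma\,\mathrm{diag}\big(j/(j+1)\big)_{j\ge1}$. The form is positive at every nonzero $v$, but $\|\mathbb L\|=\gamma$. Lemma 1 carries coercivity itself through each step, so the strict norm bound needs no separate estimate.

The next proposition shows that the conventions of Section 2 lose none of the valid content of the original statement.

**Proposition 1.** *Let $N\ge1$. In place of Assumption 1, suppose only that $E\omega(k)=0$ and $E\omega(k)^2=1$ for $k\in\mathcal Q$, and allow $\|\mathbb L\|=\infty$.*

*(i) If the equivalence in Theorem 1 holds for every $\gamma>0$ and every scalar system with $\overline D=0$, then the identities in Assumption 1 hold for all $k\le N-1$.*

*(ii) If $\|\mathbb L\|$ is taken over all square-integrable disturbances, adapted or not, then the equivalence fails for some such system and some $\gamma>0$.*

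**Proof.** Fix $k\le N-1$ and $b\in\{0,1\}$. Take $H=V=Z=\mathbb R$, $B_1(k)=b$ and $D_1(k)=\overline C(k+1)=1$, and let all other coefficients vanish. The only output that can be nonzero is $z(k+1)=(b+\omega(k))v(k)$. If $v(k)$ ranges over $L^2(\Omega,\mathcal G;\mathbb R)$ for a $\sigma$-field $\mathcal G\subseteq\mathcal F$, it follows that

$$
\|\mathbb L\|^2=\operatorname{ess\,sup}m_b,\qquad m_b=E\big[(b+\omega(k))^2\mid\mathcal G\big].
$$

In (5) we have $\pi_2=0$ and $Y(j)=-\overline C(j)^2$ for $j\in\mathcal Q$. The value of $\pi_3$ is $\gamma^2-b^2-1$ at time $k$ and $\gamma^2$ at all other times. Hence (5) is solvable exactly when $\gamma^2>b^2+1=E\,m_b$.

If the equivalence holds for all $\gamma$, then $\operatorname{ess\,sup}m_b=E\,m_b$, so $m_b=b^2+1$ almost surely. The choices $b=0$ and $b=1$ yield

$$
E[\omega(k)^2\mid\mathcal G]=1,\qquad E[\omega(k)\mid\mathcal G]=0 .
$$

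For $\mathcal G=\mathcal F_k$ this proves (i). For $\mathcal G=\mathcal F$ it gives both $\omega(k)^2=1$ and $\omega(k)=0$, a contradiction that proves (ii). ∎

**Remark 4.** The remaining variable $\omega(N)$ affects only $x(N+1)$, whose weight in the proof of Theorem 1 is zero. That proof therefore needs Assumption 1 only for $k\le N-1$. So, among centered unit-variance noise sequences, it covers exactly those for which the bounded real lemma holds for all systems.

**Example 1.** Let $N=2$, and let $\omega(0)$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Put $\omega(1)=\eta_1\omega(0)$ and $\omega(2)=\eta_2$, where $\eta_1,\eta_2$ are symmetric random signs and $\omega(0),\eta_1,\eta_2$ are independent. The three noise variables are centered, uncorrelated and of unit variance. For the system above with $k=1$ and $b=0$, we have $m_0=\omega(0)^2$, so $\|\mathbb L\|=\sqrt2$. Nevertheless, (5) is solvable for every $\gamma>1$.

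## 4 $H_\infty$ Control Design

We now deduce Theorem 5 of Li et al. (2026) from Theorem 1 by the standard comparison argument for zero-sum games (see Başar and Bernhard (1995)). Suppressing the time argument of the coefficients, consider

$$
\begin{cases}
x(k+1)=Ax(k)+B_1v(k)+B_2u(k)+\big(Cx(k)+D_1v(k)+D_2u(k)\big)\omega(k),\\
z(k)=\overline Cx(k)+\overline Gu(k),\qquad x(0)=0.
\end{cases}\tag{6}
$$

Here $u(k)$ is a $U$-valued control, and the new coefficients are also deterministic and bounded. For deterministic gains $K(k)\in L(H,U)$, let $\mathbb L_K$ be the perturbation operator under the feedback $u(k)=K(k)x(k)$.

**Assumption 2.** At every time $k\in\mathcal Q$, $\overline G^*\overline C=0$ and $\overline G^*\overline G=I$.

For $P\in\varepsilon(H)$ and $(x,u,v)\in H\times U\times V$, put $a=Ax+B_1v+B_2u$ and $c=Cx+D_1v+D_2u$, and define

$$
\begin{aligned}
q_k(P;x,u,v)&=\|\overline Cx\|^2+\|u\|^2-\gamma^2\|v\|^2+\langle Pa,a\rangle+\langle Pc,c\rangle,\\
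R_1(P,k)&=\gamma^2I-B_1^*PB_1-D_1^*PD_1,\\
R_2(P,k)&=I+B_2^*PB_2+D_2^*PD_2 .
\end{aligned}
$$

When $R_1>0$ and $R_2>0$, the coupled equations

$$
\begin{aligned}
R_1K_1&=B_1^*P(A+B_2K_2)+D_1^*P(C+D_2K_2),\\
R_2K_2&=-B_2^*P(A+B_1K_1)-D_2^*P(C+D_1K_1)
\end{aligned}
$$

determine unique bounded gains $K_1,K_2$. Indeed, after $K_1$ is eliminated, the coefficient of $K_2$ is $R_2+S^*R_1^{-1}S>0$, where $S=B_1^*PB_2+D_1^*PD_2$.

These equations say that $q_k$ is stationary in $(u,v)$ at $(K_2x,K_1x)$. Since $q_k$ is convex in $u$ and concave in $v$,

$$
q_k(P;x,K_2x,v)\le q_k(P;x,K_2x,K_1x)\le q_k(P;x,u,K_1x)\quad\text{for all }x,u,v.\tag{7}
$$

Let $K_1(k),K_2(k)$ be the gains computed from $P(k+1)$. Written as an identity between quadratic forms, the game Riccati equation of Li et al. (2026) is

$$
\begin{cases}
\langle P(k)x,x\rangle=\max_{v\in V}q_k\big(P(k+1);x,K_2(k)x,v\big),\quad x\in H,\\
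R_1(P(k+1),k)>0,\quad R_2(P(k+1),k)>0,\quad k\in\mathcal Q,\\
P(N+1)=0.
\end{cases}\tag{8}
$$

**Theorem 2 ($H_\infty$ control).** *Let Assumptions 1 and 2 hold and let $\gamma>0$. There are deterministic gains $K(k)\in L(H,U)$ with $\|\mathbb L_K\|<\gamma$ if and only if (8) has a solution in $\varepsilon(H)$. In that case one may take $K=K_2$.*

**Proof.** Apply Theorem 1 to (6) with $u(k)=K(k)x(k)$, and put $P_K=-Y$. It shows that $\|\mathbb L_K\|<\gamma$ if and only if

$$
\begin{cases}
\langle P_K(k)x,x\rangle=\max_{v\in V}q_k\big(P_K(k+1);x,K(k)x,v\big),\quad x\in H,\\
R_1(P_K(k+1),k)>0,\quad k\in\mathcal Q,\qquad P_K(N+1)=0
\end{cases}\tag{9}
$$

is solvable.

*Sufficiency.* A solution of (8) solves (9) with $K=K_2$.

*Necessity.* Let $P_K$ solve (9). We construct a solution of (8) with $0\le P(k)\le P_K(k)$ backward from $P(N+1)=0$. If these inequalities hold at time $k+1$, then

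$$
R_1(P(k+1),k)\ge R_1(P_K(k+1),k)>0,\qquad R_2(P(k+1),k)\ge I .
$$

Hence $K_1(k)$, $K_2(k)$ and $P(k)$ are defined. Taking $v=0$ in (8) gives $P(k)\ge0$. By (7), the monotonicity of $q_k$ in $P$, and (9),

$$
\begin{aligned}
\langle P(k)x,x\rangle&\le q_k\big(P(k+1);x,K(k)x,K_1(k)x\big)\\
&\le q_k\big(P_K(k+1);x,K(k)x,K_1(k)x\big)\le\langle P_K(k)x,x\rangle .
\end{aligned}
$$

This completes the induction. ∎

## 5 Conclusion

For adapted disturbances and noise of conditional mean zero and conditional variance one, the finite-horizon stochastic bounded real lemma in Hilbert spaces follows by repeating one invertible change of the last disturbance. The same step gives both implications and the uniform positivity needed for a strict norm bound. The state feedback $H_\infty$ criterion then follows by a saddle-point comparison. The argument starts from a terminal time and does not address the infinite-horizon problem.

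## References

Başar, T. and Bernhard, P. (1995). *$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach*, 2nd ed. Birkhäuser.

Dragan, V., Morozan, T. and Stoica, A.-M. (2010). *Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems*. Springer.

El Bouhtouri, A., Hinrichsen, D. and Pritchard, A. J. (1999). $H^\infty$-type control for discrete-time stochastic systems. *International Journal of Robust and Nonlinear Control*, 9, 923–948.

Hassibi, B., Sayed, A. H. and Kailath, T. (1999). *Indefinite-Quadratic Estimation and Control: A Unified Approach to $H^2$ and $H^\infty$ Theories*. SIAM.

Hinrichsen, D. and Pritchard, A. J. (1998). Stochastic $H^\infty$. *SIAM Journal on Control and Optimization*, 36, 1504–1538.

Li, C., Hou, T., Zhang, W. and Deng, F. (2026). Stochastic bounded real lemma and $H_\infty$ control of difference systems in Hilbert spaces. arXiv:2601.05460.

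Shen, M., Zhang, W., Meng, Q. and Tang, M. (2026). A Riccati approach to mixed $H_2/H_\infty$ closed-loop games for infinite-dimensional stochastic systems. arXiv:2610.00756.

Song, T. and Liu, B. (2023). Open-loop and closed-loop solvabilities for discrete-time mean-field stochastic linear quadratic optimal control problems. arXiv:2306.14496.

Sousa-Pinto, J. and Orban, D. (2025). Dual-regularized Riccati recursions for interior-point optimal control. arXiv:2509.16370.

Sun, J., Li, X. and Yong, J. (2016). Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. *SIAM Journal on Control and Optimization*, 54, 2274–2308.

Sun, Y., Wu, X. and Li, X. (2025). Weak closed-loop solvability for discrete-time stochastic linear-quadratic optimal control. arXiv:2502.16229.

Vanroye, L., De Schutter, J. and Decré, W. (2023). A generalization of the Riccati recursion for equality-constrained linear quadratic optimal control. arXiv:2302.14836.

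Xiao, C., Hou, T. and Zhang, W. (2024). Stability and bounded real lemmas of discrete-time MJLSs with the Markov chain on a Borel space. arXiv:2404.15710.
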